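\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rt}{\mathrm{root}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\mean}{mean}

\title{Tight Bounds for Public Verification of Private ML\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained with differential privacy (DP) protects the people in its dataset only if the trainer really ran the private algorithm. Certified DP replaces this trust with an interactive proof, whose main cost is the gradients recomputed inside it. \citet{bell25} certified near-optimal private convex optimization with one gradient per record, and left open whether fewer suffice. In this paper we determine how many are needed in high dimensions, for constant $\epsilon$ and up to logarithmic factors. For excess risk $\alpha$ in dimension $d\ge 1/\alpha^2$, every protocol must check $\Omega(\sqrt d/(\alpha\log^3 n))$ gradients, even if the dataset size $n$ is far larger than learning requires. For smooth losses this is the cost of private training itself, so in the worst case verification is no cheaper than training. The proof is a hierarchical fingerprinting argument that traces subpopulations in place of individuals. We then show how to get around this barrier. Given a public bound $\Sigma$ on the gradient covariance and enough data, $\tilde O((1+\tr\Sigma)/\alpha^2)$ checks suffice in any dimension. The privacy of this protocol holds for all datasets and all losses, convex or not. For $\Sigma=\lambda I$ with $\lambda\ge 1/d$, the bounds meet at $\tilde\Theta(\min\{\sqrt d/\alpha,\ \lambda d/\alpha^2\})$.
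\end{abstract}

\section{Introduction}

Differential privacy \citep{dmns06} limits what a trained model can reveal about any one training record. The guarantee is a property of the training algorithm, which the people who supply the records do not see. Nor can they infer it from the outside: \citet{bell25} showed that a trainer can plant a privacy backdoor that passes every black-box audit. The remedy is \emph{certified} DP \citep{bgkw24}, in which the trainer proves in zero knowledge that the released model came from a private computation on a committed dataset.

Computing a gradient inside such a proof is orders of magnitude slower than computing it in the clear. \citet{bell25} therefore asked when privacy can be verified with fewer gradients than training takes. For DP stochastic convex optimization (DP-SCO) they gave a protocol with near-optimal utility that checks $n$ gradients, one per record. Their experiments found that these checks dominate the running time, and they posed the problem of going below $n$.

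There were reasons to hope for a large improvement. Statistical accuracy can sometimes be verified with exponentially fewer samples than it takes to achieve \citep{ngokim26}. Privacy also becomes easier as the dataset grows, so a trainer with data to spare might expect to trade some of it for a cheaper proof. In this paper we investigate whether this is possible for high-dimensional models. We first show that in the worst case it is not.

\begin{theorem}[Verification is as Hard as Training (Informal)]
Let $d\ge 1/\alpha^2$. There is a smooth convex loss on $\R^d$ for which every certified DP protocol with excess risk $\alpha$ on $n$ records must check $\Omega(\sqrt d/(\alpha\log^3 n))$ gradients.
\end{theorem}

The theorem allows any training algorithm, any amount of interaction, and unlimited computation between checks. For constant $\epsilon$, smooth losses can be privately \emph{trained} with $\tilde O(\sqrt d/\alpha)$ gradients in this regime \citep{fkt20}. Up to logarithms, the verifier might as well train the model itself. In particular, the $n$ checks of \citet{bell25} are essentially optimal when $d\ge n$. Extra data barely helps: a protocol with $d^{o(1)}$ checks needs $\exp(d^{1/6-o(1)})$ records.

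The standard tool for lower bounds of order $\sqrt d$ is fingerprinting \citep{buv14,dssuv15}, which shows that an accurate algorithm with few records lets an attacker trace one of them. This says nothing once $n$ is large, because then no record is traced. We instead draw the population from a binary tree of nested subpopulations, each with its own Gaussian fingerprint. The model's correlations with the fingerprints form an approximately conserved flow on the tree. Accuracy makes the flow large at the root, and privacy makes it small at every leaf. In between it must spread over $\tilde\Omega(\sqrt d/\alpha)$ traceable subpopulations. The verifier has to inspect comparably many of these, since a trainer could otherwise leak a secret by replacing some that go uninspected.

In this hard instance the gradients have unusually large variance in some directions, which the verifier does not know. Our second result shows that the barrier disappears without such directions.

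\begin{theorem}[Dimension-Free Certification (Informal)]
Given a public matrix $\Sigma$, there is a certified DP variant of noisy SGD that checks $\tilde O(1/\epsilon^2)$ gradients per step. It is private for every dataset and every loss. If the loss is convex, the gradient covariance is at most $\Sigma$, and $n$ is a large enough polynomial, it reaches excess risk $\alpha$ with $\tilde O((1+\tr\Sigma)/(\epsilon\alpha)^2)$ checks in total.
\end{theorem}

When $\tr\Sigma=O(1)$ and $\epsilon$ is constant, this is the number of gradients used by \emph{non-private} SGD. The trainer commits to its gradients, the verifier checks a few at random, and the step is taken along a robust mean. We arrange that $k$ false gradients move this mean by an amount proportional to $\sqrt k$. Squared shifts add up under Gaussian noise, so the privacy loss depends only on the total number of false gradients, which the random checks keep small.

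Our main contributions are:
\begin{enumerate}
\item A lower bound on the gradient checks of every certified DP protocol in high dimensions, which degrades only logarithmically with the amount of data (Theorem~\ref{thm:lower}).
\item A protocol for convex and non-convex losses whose number of checks is governed by $\tr\Sigma$, with only logarithmic dependence on the dimension and the dataset size (Theorems~\ref{thm:private} and~\ref{thm:utility}).
\item The resulting tight bound $\tilde\Theta(\min\{\sqrt d/\alpha,\lambda d/\alpha^2\})$ for gradient covariance at most $\lambda I$ (Corollary~\ref{cor:tight}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Certifying DP}
Protocols are known for counting queries \citep{bc23,bgkw24}, for noise generation \citep{pang26}, and for DP-SGD with every gradient verified \citep{shamsabadi24}. The closest work is \citet{bell25}, whose problem and cost measure we adopt. \citet{ge26} recompute a random subset of DP-SGD steps in a trusted enclave. Their worst-case bound on the privacy loss from undetected deviations grows with the dataset size. Like these works, we take the committed dataset as given. \citet{luck26} study trainers who forge it.

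\paragraph{Verifying Learning}
Interactive proofs can save samples when the goal is to verify accuracy \citep{grsy21,ngokim26}. Privacy is different because a trainer who may choose between two accurate models can encode a secret in that choice. Our verifier has query access to its input, as in interactive proofs of proximity \citep{rvw13}. Lemma~\ref{lem:backdoor} adapts the usual argument that a verifier cannot notice changes to positions it does not query.

\paragraph{Lower Bounds for DP}
Our tracing statistic is the inner product test of \citet{dssuv15}, and Gaussian fingerprinting appears in \citet{klsu19}. \citet{attias24} show that sample-efficient convex learners trace many of their records. The new steps here are the conservation law on a tree and its use against a verifier. \citet{blocki24} and \citet{menart25} prove query lower bounds for private algorithms that have no prover. \citet{dagan24} and \citet{gaucher26} study how knowing the covariance affects the \emph{sample} complexity of private mean estimation.

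\paragraph{Robust and Private Estimation}
That a covariance bound limits the influence of outliers on a mean is a basic fact of robust statistics \citep{scv18}, applied to gradients by \citet{sever19}. We take from \citet{kmv22} the idea of stabilizing outlier weights with a strongly convex objective. Pairwise comparisons are used to avoid centering in \citet{friendly22} and \citet{bhs23}, and our stopping rule is a form of propose-test-release \citep{dl09}. Our contribution is to combine these tools so that privacy holds against an adaptive trainer when almost none of its gradients are checked.

\section{Preliminaries}

A dataset is a list $D=(x_1,\dots,x_n)$, and two datasets are adjacent if they differ in one position. Norms are Euclidean for vectors and spectral for matrices. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors in the parameters, including $n$ and $1/\delta$.

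\begin{definition}[$(\epsilon,\delta)$-DP]
A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.
\end{definition}

\begin{definition}[Protocols and Gradient Checks]\label{def:protocol}
Fix a loss $f(w,x)$, differentiable in $w\in\R^d$. A protocol is an interaction between a Prover, who holds $D$, and a randomized Verifier. They may exchange any number of messages of any length. The Verifier accesses $D$ only through \emph{gradient checks}: it chooses $(i,w)$ and receives $f(w,x_i)$ and $\nabla f(w,x_i)$. At the end it publishes an output or aborts with $\bot$. The Prover can force an abort at any time.

We write $\out(P^*,D)$ for the result with a Prover $P^*$, and $M(D)$ for the result with the honest Prover. For $m\ge1$, the protocol has \emph{cost at most $m$} if on every dataset the honest interaction makes at most $m$ checks in expectation.
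\end{definition}

The Verifier here stands for the computation that is proved in zero knowledge, or run in an enclave. The public sees only its output. Privacy against a malicious member of the public is supplied by that cryptographic layer, which we treat as ideal. The other two requirements of \citet{bgkw24} and \citet{bell25} are as follows.

\begin{definition}[Certified DP]\label{def:cert}
A protocol is certified $(\epsilon,\delta)$-DP if it has these properties.
\begin{enumerate}
\item \textbf{Correctness:} the honest interaction never aborts, and $M$ is $(\epsilon,\delta)$-DP.
\item \textbf{Dishonest-Curator DP:} for every Prover $P^*$, all adjacent $D,D'$ and all events $E$,
\[
\Pr[\out(P^*,D)\in E]\le e^\epsilon\Pr[\out(P^*,D')\in E]+\delta+e^\epsilon\gamma_\bot ,
\]
where $\gamma_\bot$ is the larger of the abort probabilities of $P^*$ on $D$ and on $D'$.
\end{enumerate}
\end{definition}

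Our lower bound lets the Verifier keep its coins secret from the Prover, and uses only Provers that run the honest code on a hard-wired input. Our protocol shows the Prover each coin as soon as it is tossed, and is sound against unbounded Provers.

We normalize the Lipschitz constant and the distance to a minimizer to be $1$.

\begin{definition}[Accuracy]
Let $f$ be $1$-Lipschitz in $w$, and let $F_P(w)=\E_{x\sim P}f(w,x)$. The class $\cP(\Sigma)$ consists of the distributions $P$ such that $F_P$ has a minimizer in the unit ball and $\Cov_{x\sim P}(\nabla f(w,x))\preceq\Sigma$ for all $w$. A mechanism $M$ is \emph{$\alpha$-accurate} on a class if $\E F_P(M(D))-\min F_P\le\alpha$ for every $P$ in the class, where $D\sim P^n$.
\end{definition}

Gradients have norm at most $1$, so $\cP(I)$ places no restriction on the covariance.

\section{Backdoors that Survive Interactive Verification}

The backdoors of \citet{bell25} defeat an auditor who checks no gradients. We need one that applies to a Verifier who checks some. Let $D\ne\tilde D$ be any two datasets, and let $S$ be the set of positions where they differ. Choose one $i\in S$, and let $D'$ be $D$ with $x_i$ replaced by $\tilde x_i$. The backdoored Prover $P^*$ acts as follows.
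\begin{enumerate}
\item If its dataset is $D'$, it runs the honest Prover on $\tilde D$.
\item Otherwise it runs the honest Prover on its actual dataset.
\end{enumerate}
A change to one record thus has the effect of changing all of $S$, unless the Verifier looks at $S$.

\begin{lemma}\label{lem:backdoor}
In a certified $(\epsilon,\delta)$-DP protocol, let $\rho$ be the probability that the honest interaction on $\tilde D$ checks a position where $D$ and $\tilde D$ differ. Then for every event $E$,
\[
\Pr[M(\tilde D)\in E]\le e^\epsilon\Pr[M(D)\in E]+\delta+(1+e^\epsilon)\rho .
\]
\end{lemma}

\begin{proof}
The case $D=\tilde D$ is trivial. Otherwise run $P^*$ on $D'$ and the honest interaction on $\tilde D$ with the same coins. The two runs coincide unless the latter checks a position in $S$. Hence $\Pr[\out(P^*,D')\in E]\ge\Pr[M(\tilde D)\in E]-\rho$, and $P^*$ aborts on $D'$ with probability at most $\rho$. On $D$ it is honest, so it never aborts and its output is $M(D)$. Now apply dishonest-curator DP to the adjacent pair $D',D$.
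\end{proof}

In words, a certified protocol must protect every group of records that it is unlikely to inspect, with no loss in $\epsilon$ for the size of the group.

\section{DP Convex Optimization that is Hard to Publicly Verify}

Given $\alpha$, set $\kappa=400\alpha$. Records lie in the ball $X=\{x\in\R^d:\|x\|\le1/2\}$, and the loss is
\begin{equation}\label{eq:loss}
f(w,x)=\kappa\sqrt{1+\|w\|^2}-\ip{w}{x}.
\end{equation}
For $\kappa\le1/2$ this loss is convex, $1$-Lipschitz and $1$-smooth. One gradient reveals the whole record, so the following theorem bounds the number of records that the verified computation reads in any way.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let
\[
n\ge100,\quad \alpha\le c,\quad \epsilon\le1,\quad \delta\le\frac1{100n},\quad d\ge\max\Big\{\frac1{\alpha^2},\frac{\ln n}{c}\Big\},\quad \frac1d\le\lambda\le1 .
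\]
If a certified $(\epsilon,\delta)$-DP protocol for the loss \eqref{eq:loss} is $\alpha$-accurate on $\cP(\lambda I)$ and has cost at most $m$, then
\[
m\ \ge\ \frac{c}{\ln^3 n}\,\min\Big\{\frac{\sqrt d}{\alpha},\ \frac{\lambda d}{\alpha^2}\Big\}.
\]
\end{theorem}

Standard DP-SCO is the case $\lambda=1$, where the minimum is $\sqrt d/\alpha$. For $d\ge n$ the optimal excess risk is of order $\sqrt{d\ln(1/\delta)}/(\epsilon n)$. Substituting this for $\alpha$, a protocol whose risk is below $c$ and within polylogarithmic factors of optimal needs $\tilde\Omega(\epsilon n)$ checks.

\subsection{A Tree of Subpopulations}

We may assume $\lambda\le\alpha^2$. Indeed, lowering a larger $\lambda$ to $\alpha^2$ shrinks the class and, since $d\ge\sqrt d/\alpha$, leaves the minimum unchanged. We keep this assumption and the parameter ranges of Theorem~\ref{thm:lower} for the rest of the section.

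Take the complete binary tree of depth $h=\lceil3\log_2n\rceil$. It has between $n^3$ and $2n^3$ leaves and fewer than $4n^3$ nodes. Write $|v|$ for the depth of a node $v$. With $c_0=1/200$, define
\[
s_0^2=\frac{\kappa^2}{4d},\qquad s_j^2=\frac{c_0^2\min\{1,\lambda2^j\}}{dh}\quad(1\le j\le h).
\]
The random instance is drawn in three steps.
\begin{enumerate}
\item Each node $v$ receives an independent \emph{fingerprint} $\theta_v\sim\mathcal N(0,s_{|v|}^2I)$.
\item Each leaf $\ell$ receives the sum $y_\ell$ of the fingerprints on its path, root and leaf included. The record at $\ell$ is the projection of $y_\ell$ onto $X$. Let $P_\theta$ be the law of the record at a uniform leaf.
\item Leaves $\ell_1,\dots,\ell_n$ are drawn uniformly and independently, and $D(\theta)$ lists their records.
\end{enumerate}
Given $\theta$, the dataset is an i.i.d.\ sample from $P_\theta$. The variances near the top of the tree are chosen small enough that $P_\theta$ is usually a legal instance whose mean is close to $\theta_\rt$.

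\begin{lemma}\label{lem:typical}
With probability at least $0.95$, we have $P_\theta\in\cP(\lambda I)$, and the mean $\mu$ of $P_\theta$ satisfies $\|\mu-\theta_\rt\|\le\alpha$ and $0.48\kappa\le\|\mu\|\le0.52\kappa$.
\end{lemma}

Let $u(w)=w/\|w\|$, with $u(0)$ an arbitrary fixed unit vector, and let $B=\sqrt{10\ln n}$. We say that a model $w$ \emph{traces} a non-root node $v$ if
\[
\ip{u(w)}{\theta_v}>B s_{|v|}.
\]
A model independent of $\theta_v$ traces $v$ with probability at most $e^{-B^2/2}=n^{-5}$. Let $N$ be the number of nodes traced by $M(D(\theta))$. We bound $N$ from both sides.

\begin{lemma}[Private learners trace many subpopulations]\label{lem:many}
There is a universal $c_1>0$ such that, if $M$ is $(\epsilon,\delta)$-DP and $\alpha$-accurate on $\cP(\lambda I)$, then with probability at least $0.85$,
\[
N+1\ge c_1\min\Big\{\frac{\sqrt d}{\alpha\ln n},\ \frac{\lambda d}{\alpha^2\ln^2n}\Big\}.
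\]
\end{lemma}

This lemma does not involve verification. Its main idea is that adding a vector to $\theta_v$ and subtracting it from the fingerprints of both children $v0,v1$ changes no record. Consequently the scores $\phi_v=\ip{u(w)}{\theta_v}/s_{|v|}^2$ satisfy $\phi_v\approx\phi_{v0}+\phi_{v1}$ for every algorithm. Accuracy forces $\phi_\rt\ge d/\kappa$, while privacy prevents any leaf from being traced. A node that is not traced has a small score, so many traced nodes are needed to disperse the score of the root.

\begin{lemma}[Cheap protocols trace few subpopulations]\label{lem:few}
If $M$ is the honest output of a certified $(\epsilon,\delta)$-DP protocol of cost at most $m$, then $N<100hm$ with probability at least $0.9$.
\end{lemma}

Here we apply the backdoor to a random set of nodes, sparse enough that the Verifier is unlikely to check a record below any of them. The three lemmas are proved in Appendices~\ref{app:typical}--\ref{app:few}.

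\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The conclusions of Lemmas~\ref{lem:many} and~\ref{lem:few} hold together with positive probability. So $101hm$ is at least the right-hand side in Lemma~\ref{lem:many}. Since $h=O(\ln n)$, the theorem follows.
\end{proof}

\section{DP Training that is Efficient to Verify in Any Dimension}

We now give a protocol that matches the second term of Theorem~\ref{thm:lower}. It takes a public positive definite matrix $\Sigma$ and works with the whitened gradients $\Sigma^{-1/2}\nabla f$. A wrong choice of $\Sigma$ can hurt accuracy but cannot hurt privacy.

\subsection{A Stable Robust Mean}

For a list $Z=(z_1,\dots,z_b)$ of vectors in $\R^d$, let
\[
A(Z)=\Big\{a\in[0,1]^b:\ \frac1{2b^2}\sum_{i,j=1}^b(a_i+a_j-1)_+\,(z_i-z_j)(z_i-z_j)^\top\preceq8I\Big\}.
\]
This set is closed and contains $0$. It is convex because each quadratic form of the left-hand side is a convex function of $a$. Let $a$ be the point of $A(Z)$ nearest to the all-ones vector $\mathbf 1$, and define
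\[
\score(Z)=\|\mathbf1-a\|^2,\qquad \psi_i=(4a_i-3)_+,\qquad \mean(Z)=\frac{\sum_i\psi_iz_i}{\sum_i\psi_i},
\]
with $\mean(Z)=0$ if the denominator vanishes. Finding $a$ is a semidefinite program. If the empirical covariance of $Z$ is at most $8I$, then $a=\mathbf 1$, the score is zero, and $\mean(Z)$ is the ordinary average.

\begin{lemma}\label{lem:stable}
If $Z$ and $Z'$ differ in $k$ positions, then $|\score(Z)-\score(Z')|\le k$. If in addition $k$, $\score(Z)$ and $\score(Z')$ are all at most $b/100$, then
\[
\|\mean(Z)-\mean(Z')\|\le510\sqrt{k/b}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stable}. The bound involves neither the dimension nor the norms of the vectors.

\subsection{Certification with Few Checks per Step}

\begin{algorithm}[t]
\caption{Filtered noisy SGD with interactive certification}\label{alg:cert}
\textbf{Input:} Dataset $D$, loss $f$, matrix $\Sigma\succ0$, public batches $I_1,\dots,I_T\subseteq[n]$ of size $b$, noise level $\sigma$, parameters $q$ and $\Lambda$, initial model $w_0$, and a public rule that computes $w_t$ from $g_1,\dots,g_t$
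\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE \text{[1]} The Prover commits to a list $Z_t$, claimed to be $(\Sigma^{-1/2}\nabla f(w_{t-1},x_i))_{i\in I_t}$.
\STATE \text{[2]} The Verifier checks $q$ independent uniform entries of $Z_t$, and aborts if any is false.
\STATE \text{[3]} With probability $p(\score(Z_t))$, where $p(s)=1/(1+e^{\Lambda(1-400s/b)})$, the Verifier stops early and publishes $(g_1,\dots,g_{t-1})$.
\STATE \text{[4]} The Verifier draws $\xi_t\sim\mathcal N(0,I)$, sets $g_t=\Sigma^{1/2}(\mean(Z_t)+\sigma\xi_t)$, and computes $w_t$.
\ENDFOR
\STATE \textbf{return} $(g_1,\dots,g_T)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cert} publishes noisy gradients, from which anyone can compute the models. Stopping early is a valid, private output and does not count as an abort. In that case the remaining iterates are set equal to the last one computed.

\begin{theorem}\label{thm:private}
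There is a universal constant $C$ with the following property. Let $\epsilon,\delta,\sigma\in(0,1]$, and set
\[
\Lambda=\ln(10T/\delta),\qquad q=\big\lceil C\Lambda^2/(\epsilon\sigma)^2\big\rceil .
\]
Suppose each record lies in at most $r$ batches and $b\ge rq$. Then for every differentiable loss and every $\Sigma\succ0$, Algorithm~\ref{alg:cert} is certified $(\epsilon,\delta)$-DP and makes at most $Tq$ gradient checks.
\end{theorem}

The proof is in Appendix~\ref{app:private} and has two steps. We first show that a Prover who is not caught has, with high probability, committed to at most $b\Lambda/q$ false gradients over the entire run. We then show that the output is private against every adaptive strategy within this budget.

When $\Sigma$ does bound the covariance, the filtering has no effect on honest training.

\begin{theorem}\label{thm:utility}
In the setting of Theorem~\ref{thm:private}, let $f$ be $1$-Lipschitz and let $D\sim P^n$, where $\Cov_{x\sim P}(\nabla f(w,x))\preceq\Sigma$ for all $w$. Suppose the batches are disjoint and $b\ge\ln(10dT/\delta)/\lambda_{\min}(\Sigma)$. Then the honest output is within total variation distance $\delta$ of the sequence defined by
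\[
g_t=\frac1b\sum_{i\in I_t}\nabla f(w_{t-1},x_i)+\sigma\Sigma^{1/2}\xi_t,\qquad t=1,\dots,T .
\]
\end{theorem}

The usual analyses of SGD therefore apply. Theorem~\ref{thm:utility} and the next corollary are proved in Appendix~\ref{app:utility}.

\begin{corollary}\label{cor:rates}
Let $f$ be $1$-Lipschitz and $\alpha,\epsilon\in(0,1]$. There are certified $(\epsilon,\delta)$-DP protocols with the following guarantees.
\begin{enumerate}
\item For convex $f$: $\alpha$-accuracy on $\cP(\Sigma)$ with $\tilde O\big((1+\tr\Sigma)/(\epsilon\alpha)^2\big)$ checks, using
\[
n=\tilde O\big((1+\tr\Sigma)\,(\epsilon^{-2}+\lambda_{\min}(\Sigma)^{-1})/\alpha^2\big)\ \text{ records.}
\]
\item For possibly non-convex $f$, if the gradient covariance is at most $\Sigma$, $F_P$ is $1$-smooth and $F_P(0)-\inf F_P\le1$: a model with $\E\|\nabla F_P(w)\|^2\le5\alpha^2$, with $\tilde O\big(\epsilon^{-2}(\alpha^{-2}+\alpha^{-4}\tr\Sigma)\big)$ checks and polynomially many records.
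\end{enumerate}
\end{corollary}

For example, at $\Sigma=I/d$ and constant $\epsilon$, the convex protocol checks $\tilde O(1/\alpha^2)$ gradients. This also explains why the lower bound needs a new hard instance. The product distributions used in classical fingerprinting have covariance $O(1/d)\cdot I$ once scaled to the unit ball, so with enough data they are easy to certify.

\begin{corollary}\label{cor:tight}
Fix $\epsilon\in(0,1]$ and let $\delta=1/n^2$. Let $n,\alpha,d,\lambda$ be as in Theorem~\ref{thm:lower}, and suppose $n/\ln^2n\ge C_\epsilon d/\alpha^2$ for a large enough constant $C_\epsilon$. In the worst case over differentiable convex $1$-Lipschitz losses, the least cost of a certified $(\epsilon,\delta)$-DP protocol that is $\alpha$-accurate on $\cP(\lambda I)$ is
\[
\tilde\Theta\big(\min\{\sqrt d/\alpha,\ \lambda d/\alpha^2\}\big).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Corollary~\ref{cor:rates} with $\Sigma=\lambda I$ gives cost $\tilde O(\lambda d/\alpha^2)$. With the parameters in its proof it uses $O_\epsilon(d\ln^2n/\alpha^2)$ records.

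For the other term we use Theorems 4.1 and 4.2 of \citet{bell25}. On $n_0$ records their protocol is certified $(\epsilon,\delta)$-DP, checks $n_0$ gradients, and has excess risk $O(1/\sqrt{n_0}+\sqrt{d\ln(1/\delta)}/(\epsilon n_0))$ up to $\log\log n_0$ factors. Run it on the first $n_0=\tilde O(1/\alpha^2+\sqrt d/\alpha)=\tilde O(\sqrt d/\alpha)$ records.
\end{proof}

\section{Discussion}

\paragraph{What the Lower Bound Measures}
Theorem~\ref{thm:lower} bounds how many records the verified computation must read. A succinct proof system can make that computation quick for the public to check, but the trainer must still prove it. The theorem concerns this proving cost. Stronger cryptographic assumptions do not reduce it, because the backdoored Prover breaks no cryptography.

\paragraph{Current Limitations}
Our bounds match only up to logarithmic factors, for constant $\epsilon$, and for $d\ge1/\alpha^2$. The lower bound is for a worst-case loss, and particular losses such as the logistic loss may be easier. Algorithm~\ref{alg:cert} uses more data than private learning alone, and its accuracy relies on a covariance bound that is known in advance. It saves gradient evaluations, but it requires verified linear algebra on all the committed gradients, which our cost measure does not count. We also assume exact arithmetic and have not optimized constants. The protocol therefore settles how many gradients must be checked, and we make no claim about its practical running time.

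\section{Conclusion}

In this paper we determined, up to logarithmic factors, how many gradients must be checked to certify the privacy of a high-dimensional convex model. In the worst case the answer is $\sqrt d/\alpha$, as many as private training of a smooth loss uses, and polynomially more data does not change this. A public covariance bound of constant trace brings the number down to that of non-private SGD, and the same protocol applies to non-convex training. It remains open whether the linear algebra in that protocol can be verified as cheaply as its gradients.

\section*{Impact Statement}

Our lower bound shows that a scheme which recomputes only a few gradients of a large model cannot in general certify worst-case privacy. It also describes how a trainer could exploit such a scheme. We hope this helps auditors judge which claims a cheap verification procedure can support.

\appendix

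\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

Recall that $1/d\le\lambda\le\alpha^2$. The definition of $s_j$ gives
\begin{equation}\label{eq:sums}
\sum_{j=1}^hs_j^2\le\frac{c_0^2}{d},\qquad \sum_{j=1}^h2^{-j}s_j^2\le\frac{c_0^2\lambda}{d}.
\end{equation}
A standard Gaussian vector in $\R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. For $c$ small enough, each of the following four events has probability at least $0.99$.

\emph{(a) The root satisfies $0.49\kappa\le\|\theta_\rt\|\le0.51\kappa$.} The variable $4\|\theta_\rt\|^2/\kappa^2$ has mean $1$ and variance $2/d\le2c^2$. Apply Chebyshev's inequality.

\emph{(b) Every leaf satisfies $\|y_\ell-\theta_\rt\|\le2c_0$.} By \eqref{eq:sums} and a union bound, this fails with probability at most $2n^3e^{-d/2}$, and $d\ge(\ln n)/c$.

\emph{(c) The average $\bar y$ of the $y_\ell$ satisfies $\|\bar y-\theta_\rt\|\le\alpha$.} We have $\bar y-\theta_\rt=\sum_{j\ge1}2^{-j}\sum_{|v|=j}\theta_v$. This is a spherical Gaussian with variance $\sum_{j\ge1}2^{-j}s_j^2$ in each coordinate. By \eqref{eq:sums}, its norm is at most $2c_0\sqrt\lambda\le\alpha$ except with probability $e^{-d/2}$.

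\emph{(d) The matrix $Y$ with rows $2^{-h/2}(y_\ell-\theta_\rt)$ satisfies $\|Y\|\le\sqrt\lambda$.} Its $d$ columns are independent centered Gaussians with covariance $\Gamma=2^{-h}\sum_{j\ge1}s_j^2O_j$. Here $O_j$ is the $0/1$ matrix indicating that two leaves share their ancestor at depth $j$. It is block diagonal with all-ones blocks of size $2^{h-j}$. By \eqref{eq:sums},
\[
\tr\Gamma\le c_0^2/d\le c_0^2\lambda,\qquad \|\Gamma\|\le c_0^2\lambda/d .
\]
For a fixed matrix $L$ and a standard Gaussian matrix $G$ with $d$ columns, Gordon's inequality states that $\E\|LG\|\le\|L\|_F+\sqrt d\,\|L\|$ \citep[Proposition 10.1]{hmt11}. Taking $L=\Gamma^{1/2}$ gives $\E\|Y\|\le2c_0\sqrt\lambda=\sqrt\lambda/100$. Apply Markov's inequality.

Suppose all four events hold. By (a) and (b), $\|y_\ell\|\le0.51\kappa+2c_0\le1/2$, so the projection changes no record and $\mu=\bar y$. By (a), (c) and $\alpha=\kappa/400$, we have $0.48\kappa\le\|\mu\|\le0.52\kappa$. The gradient covariance equals the covariance of $P_\theta$, which is at most $Y^\top Y\preceq\lambda I$. Finally, $F=F_{P_\theta}$ is given by $F(w)=\kappa\sqrt{1+\|w\|^2}-\ip w\mu$. Its minimizer is $\mu/\sqrt{\kappa^2-\|\mu\|^2}$, which lies in the unit ball, and
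\begin{equation}\label{eq:min}
\min F=\sqrt{\kappa^2-\|\mu\|^2}\le0.88\kappa .
\end{equation}
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:many}}\label{app:many}

Let $w=M(D(\theta))$, $u=u(w)$ and $\phi_v=\ip u{\theta_v}/s_{|v|}^2$. A non-root node $v$ is traced exactly when $\phi_v>B/s_{|v|}$.

\paragraph{Step 1: the root has a large score.}
Fix $\theta$ satisfying the conclusion of Lemma~\ref{lem:typical}. If $\ip u\mu<0.3\kappa$, then
\[
F(w)\ge\kappa\big(\sqrt{1+\|w\|^2}-0.3\|w\|\big)\ge\kappa\sqrt{1-0.3^2}\ge0.95\kappa .
\]
By \eqref{eq:min} the excess risk is then more than $\kappa/20=20\alpha$. By accuracy and Markov's inequality, this has probability at most $0.05$. Otherwise $\ip u{\theta_\rt}\ge0.3\kappa-\alpha\ge\kappa/4$. So with overall probability at least $0.9$,
\begin{equation}\label{eq:root}
\phi_\rt\ge d/\kappa .
\end{equation}

\paragraph{Step 2: scores are nearly conserved.}
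For an internal node $v$ of depth $j$ with children $v0$ and $v1$, let
\[
e_v=\frac{\theta_v}{s_j^2}-\frac{\theta_{v0}+\theta_{v1}}{s_{j+1}^2}.
\]
If a leaf $\ell$ lies below $v$, its path contains $v$ and exactly one child of $v$, so $\Cov(e_v,y_\ell)=I-I=0$. If not, its path contains none of the three nodes, and the covariance is again zero. All these vectors are jointly Gaussian, so $e_v$ is independent of the whole family $(y_\ell)_\ell$.

The vector $u$ is a function of that family, the sampled leaves and the coins of $M$. Hence it is independent of $e_v$, and
\[
\phi_v-\phi_{v0}-\phi_{v1}=\ip u{e_v}\sim\mathcal N\big(0,\ s_j^{-2}+2s_{j+1}^{-2}\big).
\]
We have $s_{j+1}^2\le2s_j^2$ for all $j\ge0$, where the case $j=0$ uses $\lambda\le\alpha^2$. So the variance is at most $4/s_{j+1}^2$. By a union bound, with probability at least $1-4n^3n^{-5}\ge0.99$,
\begin{equation}\label{eq:flow}
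\phi_v-\phi_{v0}-\phi_{v1}\le2B/s_{|v|+1}\qquad\text{for every internal node }v .
\end{equation}

\paragraph{Step 3: no leaf is traced.}
The sampled leaves are distinct except with probability $\binom n2/n^3\le0.005$. Fix distinct values for them. For a leaf $\ell$, let $\theta'$ be $\theta$ with $\theta_\ell$ replaced by an independent copy, and let
\[
E=\{w':\ip{u(w')}{\theta_\ell}>Bs_h\}.
\]
The model $M(D(\theta'))$ is independent of $\theta_\ell$, so it lies in $E$ with probability at most $n^{-5}$.

If $\ell$ was not sampled, then $D(\theta)=D(\theta')$. If it was, the two datasets are adjacent. Applying DP for each fixed $(\theta,\theta')$ and averaging shows that $\ell$ is then traced with probability at most $e^\epsilon n^{-5}+\delta$. In total, some leaf is traced with probability at most
\[
0.005+2n^3\cdot e\,n^{-5}+n\delta\le0.02 .
\]

\paragraph{Step 4: counting.}
With probability at least $0.85$, both \eqref{eq:root} and \eqref{eq:flow} hold and no leaf is traced. Let $H$ consist of the root and all nodes whose path from the root, with the root removed, is entirely traced. Then $H$ is a rooted subtree containing only internal nodes, and $|H|\le N+1$.

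Let $\partial H$ be the set of nodes outside $H$ whose parent is in $H$. No node of $\partial H$ is traced, and each node of $H$ has at most two children in $\partial H$. The sum of \eqref{eq:flow} over $H$ telescopes, which gives
\[
\frac d\kappa\le\phi_\rt=\sum_{v\in H}(\phi_v-\phi_{v0}-\phi_{v1})+\sum_{v\in\partial H}\phi_v\le\sum_{v\in H}\frac{4B}{s_{|v|+1}} .
\]
By definition, $1/s_{j+1}\le(\sqrt{dh}/c_0)\,(1+(\lambda2^j)^{-1/2})$. The $i$-th node of the tree in breadth-first order has $2^{|v|}>i/2$, so
\[
\sum_{v\in H}2^{-|v|/2}\le\sum_{i=1}^{|H|}\sqrt{2/i}\le3\sqrt{|H|}.
\]
Therefore
\[
\frac{d}{400\alpha}\le\frac{4B\sqrt{dh}}{c_0}\Big(|H|+3\sqrt{|H|/\lambda}\Big).
\]
Since $B\sqrt h=O(\ln n)$, one of $|H|$ and $\sqrt{|H|/\lambda}$ is $\Omega(\sqrt d/(\alpha\ln n))$. These two cases give the two terms of the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

Let $\beta=1/(100hm)$. Form a set $J$ by including each non-root node with probability $\beta$, independently of everything else. Let $\theta'$ be $\theta$ with the fingerprints in $J$ replaced by independent copies. Using the same sampled leaves for both datasets, set
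\[
\tilde D=D(\theta),\qquad D=D(\theta'),\qquad E=\{w:\ip{u(w)}{\theta_v}>Bs_{|v|}\text{ for some }v\in J\}.
\]
We apply Lemma~\ref{lem:backdoor} for each fixed value of $\theta$, $\theta'$, $J$ and the sampled leaves, and then average. There are three terms to estimate.

First, the honest interaction on $\tilde D$, together with $\theta$, is independent of $J$. Hence
\[
\Pr[M(\tilde D)\in E]=\E\big[1-(1-\beta)^N\big]\ge(1-1/e)\Pr[N\ge100hm].
\]

Second, given $J$, the dataset $D$ is independent of $(\theta_v)_{v\in J}$. Hence $\Pr[M(D)\in E]\le4n^3n^{-5}$.

Third, $D$ and $\tilde D$ can differ at position $i$ only if $J$ contains one of the $h$ non-root nodes on the path to $\ell_i$. Condition on $\theta$, the sampled leaves and the honest interaction on $\tilde D$, and suppose that interaction makes $Q$ checks. Then $J$ meets the path of a checked position with probability at most $\beta hQ$. So the average of $\rho$ is at most $\beta hm=0.01$.

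Combining the three estimates,
\[
(1-1/e)\Pr[N\ge100hm]\le4e/n^2+\delta+0.01(1+e)\le0.04 .
\]
Thus $\Pr[N\ge100hm]\le0.1$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $S$ be the set of the $k$ positions where the lists differ. Primes denote quantities computed from $Z'$.

\paragraph{Scores and weights.}
Let $a^\circ$ be $a$ with the coordinates in $S$ set to zero. Every pair that meets $S$ then has weight zero in the constraint, so $a^\circ\in A(Z')$. Also $\|\mathbf1-a^\circ\|^2\le\score(Z)+k$. Hence $\score(Z')\le\score(Z)+k$, and symmetry gives the first claim.

Since $a'$ is the projection of $\mathbf1$ onto the convex set $A(Z')$,
\[
\|a^\circ-a'\|^2\le\|\mathbf1-a^\circ\|^2-\|\mathbf1-a'\|^2\le2k .
\]
The coordinates in $S$ contribute at most $k$ to $\|a-a'\|^2$. So $\|a-a'\|^2\le3k$, and $\|\psi-\psi'\|\le4\sqrt{3k}$.

Now assume that $k$ and both scores are at most $b/100$. As $\psi_i\ge1-4(1-a_i)$, Cauchy--Schwarz gives
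\[
\sum_i\psi_i\ge b-4\sqrt{b\,\score(Z)}\ge b/2,
\]
and likewise for $\psi'$. The normalized weights $\pi=\psi/\sum_i\psi_i$ and $\pi'$ thus have entries at most $2/b$. Moreover,
\[
\|\pi-\pi'\|\le\frac{\|\psi-\psi'\|}{b/2}+\frac{\|\psi'\|\cdot\sqrt b\,\|\psi-\psi'\|}{(b/2)^2}\le\frac{6\|\psi-\psi'\|}{b}\le\frac{42\sqrt k}{b}.
\]

\paragraph{A common center.}
The set $U=\{i:a_i\ge3/4\}$ contains the support of $\pi$ and omits at most $16\score(Z)\le0.16b$ positions. The same holds for $U'$. So $W=(U\cap U')\setminus S$ has at least $b/2$ elements. Let $\bar z$ be the average of $z_j=z_j'$ over $j\in W$.

For $i\in U$ and $j\in W$ we have $a_i+a_j-1\ge1/2$. For any unit vector $v$, Jensen's inequality and the constraint defining $A(Z)$ give
\[
\sum_{i\in U}\ip v{z_i-\bar z}^2\le\frac1{|W|}\sum_{i\in U}\sum_{j\in W}\ip v{z_i-z_j}^2\le\frac2b\cdot2\cdot16b^2=64b .
\]
In the same way, $\sum_{i\in U'}\ip v{z_i'-\bar z}^2\le64b$.

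\paragraph{The means.}
Both weight vectors sum to one, so
\[
\mean(Z)-\mean(Z')=\sum_{i\notin S}(\pi_i-\pi_i')(z_i-\bar z)+\sum_{i\in S}\pi_i(z_i-\bar z)-\sum_{i\in S}\pi_i'(z_i'-\bar z).
\]
The three sums are supported on $(U\cup U')\setminus S$, on $U\cap S$, and on $U'\cap S$. By Cauchy--Schwarz, the inner product of the right-hand side with $v$ is at most
\[
\frac{42\sqrt k}{b}\sqrt{128b}+2\cdot\frac{2\sqrt k}{b}\sqrt{64b}\le510\sqrt{k/b}.
\]
Taking the supremum over $v$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:private}}\label{app:private}

The bound on the number of checks is immediate, and the honest Prover passes every check. Fix any Prover $P^*$. Put $\delta_0=\delta/10=Te^{-\Lambda}$ and $k^*=b\Lambda/q$. We take $C$ large enough that
\begin{equation}\label{eq:params}
3k^*\le\frac b{200},\qquad \frac{400\Lambda}{b}\cdot3k^*\le\frac\epsilon2,\qquad V:=\frac{510^2\cdot3k^*}{b\sigma^2}\le\frac{\epsilon^2}{32\Lambda}.
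\end{equation}
We let the Prover see the checked positions, the outcome of step [3] and the noise as soon as they are drawn. Showing it the random bits behind step [3] would add nothing, as it can simulate them from the outcome.

\paragraph{Step 1: an execution with a cheating budget.}
Define a \emph{budgeted execution}, with output $\hat M(D)$, as follows. It copies the real execution until that execution aborts, or until $P^*$ commits to a list that brings its total number of false entries above $k^*$. From then on it uses true lists and ignores $P^*$. The current list is replaced by the true one if step [3] has not yet been performed on it, and is kept otherwise.

The budgeted execution never aborts and uses at most $k^*$ false entries. Each list it uses is fixed before the stopping coin and the noise of that iteration are drawn.

In the real execution, let $k_t$ be the number of false entries of $Z_t$, with $k_t=0$ after the execution ends. Given the past and $Z_t$, the checks of iteration $t$ pass with probability $(1-k_t/b)^q\le e^{-qk_t/b}$. So
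\[
\mathbf 1[\text{no check fails up to iteration }t]\cdot\exp\Big(\frac qb\sum_{s\le t}k_s\Big)
\]
is a nonnegative supermartingale that starts at $1$. By the maximal inequality, the Prover exceeds the budget and passes that iteration's checks with probability at most $e^{-\Lambda}\le\delta_0$. Therefore, on a common probability space,
\begin{equation}\label{eq:couple}
\Pr\big[\out(P^*,D)\notin\{\hat M(D),\bot\}\big]\le\delta_0 .
\end{equation}

\paragraph{Step 2: the budgeted execution is $(\epsilon,2\delta_0)$-DP.}
The coins of $P^*$ and the positions to be checked are independent of the data, the stopping coins and the noise. It suffices to prove the claim for each fixed value of them.

Once they are fixed, the list used at iteration $t$ is a deterministic function $Z_t(D;g_1,\dots,g_{t-1})$. This follows by induction on $t$. The earlier lists and $g_1,\dots,g_{t-1}$ determine the earlier noise vectors, and no earlier iteration stopped, so the Prover's entire view is determined.

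Let $D,D'$ be adjacent. For any sequence $g_1,g_2,\dots$, write $Z_t$ and $Z_t'$ for the lists used on $D$ and on $D'$ along that same sequence. Let $d_t$ be the number of positions where they differ. The models $w_{t-1}$ are the same in both cases, so the true lists differ in at most $r\le b/q\le k^*$ entries in total. Each execution uses at most $k^*$ false entries. Hence, along every sequence,
\begin{equation}\label{eq:budget}
\sum_td_t\le3k^*.
\end{equation}

Both output laws have positive densities on the set of sequences of length at most $T$. Draw the output under $D$, and let $\tau$ be its length. The logarithm of the ratio of its densities under $D$ and $D'$ is $\mathcal L_1+\mathcal L_2$. Here $\mathcal L_1$ comes from the decisions in step [3], and
\[
\mathcal L_2=\sum_{t\le\tau}\Big(\ip{\Delta_t}{\xi_t}+\tfrac12\|\Delta_t\|^2\Big),\qquad \Delta_t=\frac{\mean(Z_t)-\mean(Z_t')}{\sigma}.
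\]

The functions $\ln p$ and $\ln(1-p)$ are $(400\Lambda/b)$-Lipschitz. By Lemma~\ref{lem:stable}, the scores of $Z_t$ and $Z_t'$ differ by at most $d_t$. So $\mathcal L_1\le\epsilon/2$ always, by \eqref{eq:params} and \eqref{eq:budget}.

If $\score(Z_t)>b/200$, the execution continues past step [3] with probability at most $e^{-\Lambda}$. So except with probability $\delta_0$, every $t\le\tau$ has $\score(Z_t)\le b/200$. Define
\[
\tilde\Delta_t=\Delta_t\cdot\mathbf1[t\le\tau\text{ and }\score(Z_t)\le b/200],
\]
which is determined before $\xi_t$ is drawn. When the indicator is $1$, we have $d_t\le b/200$ and $\score(Z_t')\le b/100$, so Lemma~\ref{lem:stable} gives $\|\tilde\Delta_t\|^2\le510^2d_t/(b\sigma^2)$. By \eqref{eq:budget}, $\sum_t\|\tilde\Delta_t\|^2\le V$ always.

For every real $s$, the variable $\exp\big(\sum_t(s\ip{\tilde\Delta_t}{\xi_t}-s^2\|\tilde\Delta_t\|^2/2)\big)$ has mean $1$. Hence $\E\exp(s\sum_t\ip{\tilde\Delta_t}{\xi_t})\le e^{s^2V/2}$, and
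\[
\Pr\Big[\sum_t\ip{\tilde\Delta_t}{\xi_t}>\sqrt{2V\Lambda}\Big]\le e^{-\Lambda}\le\delta_0 .
\]
So except with probability $2\delta_0$ we have $\mathcal L_2\le\sqrt{2V\Lambda}+V/2\le\epsilon/2$, and the density ratio is at most $e^\epsilon$. This implies $(\epsilon,2\delta_0)$-DP.

\paragraph{Step 3: the real execution.}
For the honest Prover the two executions are identical, which proves correctness. For general $P^*$, let $\gamma(D)$ be its abort probability on $D$. If $\bot\notin E$, then \eqref{eq:couple} on $D$, Step 2, and \eqref{eq:couple} on $D'$ give
\begin{align*}
\Pr[\out(P^*,D)\in E]&\le\Pr[\hat M(D)\in E]+\delta_0\le e^\epsilon\Pr[\hat M(D')\in E]+3\delta_0\\
&\le e^\epsilon\big(\Pr[\out(P^*,D')\in E]+\gamma(D')\big)+(3+e)\delta_0 .
\end{align*}
Since $(3+e)\delta_0\le\delta$, this is the required inequality. If $\bot\in E$, apply the display to $E\setminus\{\bot\}$. The bracket becomes $\Pr[\out(P^*,D')\in E]$, and restoring $\bot$ on the left adds $\gamma(D)\le e^\epsilon\gamma_\bot$. \qed

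\subsection{Proofs of Theorem~\ref{thm:utility} and Corollary~\ref{cor:rates}}\label{app:utility}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
We use the matrix Chernoff bound \citep{tropp12} in the following form. Let $X_1,\dots,X_b$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\E X_i\preceq I$. Then
\[
\Pr\Big[\Big\|\sum_iX_i\Big\|\ge8b\Big]\le d\,(e/8)^{8b/R}\le d\,e^{-8b/R}.
\]

The batches are disjoint, so given $w_{t-1}$ the records in $I_t$ are i.i.d.\ from $P$. Let
\[
\zeta_i=\Sigma^{-1/2}\big(\nabla f(w_{t-1},x_i)-\nabla F_P(w_{t-1})\big),\qquad X_i=\zeta_i\zeta_i^\top .
\]
Then $\E X_i\preceq I$, and we may take $R=4/\lambda_{\min}(\Sigma)$. The empirical covariance of the true list is at most $b^{-1}\sum_iX_i$. By the assumption on $b$, it is at most $8I$ except with probability $\delta/(10T)$.

In that case the score is zero, $\mean(Z_t)$ is the average, and the probability of stopping is $p(0)\le e^{-\Lambda}=\delta/(10T)$. Run both processes on the same data and noise. By a union bound over the iterations, they differ with probability at most $\delta/5$.
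\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Decreasing $\delta$ if necessary, assume $\delta\le\alpha^2/4$. In both parts take $w_0=0$ and disjoint batches of size
\[
b=\max\big\{q,\ \lceil\ln(10dT/\delta)/\lambda_{\min}(\Sigma)\rceil\big\}.
\]
The protocol then uses $Tb$ records and at most $Tq$ checks. We analyze the unfiltered process of Theorem~\ref{thm:utility}, in which $g_t$ is an unbiased estimate of $\nabla F_P(w_{t-1})$.

\emph{Part 1.} Let $\sigma=1$ and $G^2=1+\tr\Sigma$, so that $\E\|g_t\|^2\le G^2$. Take $T=\lceil4G^2/\alpha^2\rceil$ and $\eta=1/(G\sqrt T)$. Let $w_t$ be the projection of $w_{t-1}-\eta g_t$ onto the unit ball, and output the average of $w_0,\dots,w_{T-1}$. For a minimizer $w^*$ in the unit ball, convexity gives
\[
2\eta\,\E[F_P(w_{t-1})-F_P(w^*)]\le\E\|w_{t-1}-w^*\|^2-\E\|w_t-w^*\|^2+\eta^2G^2 .
\]
Summing over $t$ and using Jensen's inequality bounds the excess risk by $G/\sqrt T\le\alpha/2$. Every point of the unit ball has excess risk at most $2$, so passing to Algorithm~\ref{alg:cert} adds at most $2\delta\le\alpha/2$.

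\emph{Part 2.} Let $\sigma^2=\min\{1,\alpha^2/\tr\Sigma\}$, $T=\lceil\alpha^{-2}\rceil$ and $w_t=w_{t-1}-g_t$. Since $b\ge q\ge\sigma^{-2}$, the conditional variance of $g_t$ is at most $(1/b+\sigma^2)\tr\Sigma\le2\alpha^2$. Smoothness gives
\[
\E F_P(w_t)\le\E F_P(w_{t-1})-\tfrac12\E\|\nabla F_P(w_{t-1})\|^2+\alpha^2 .
\]
Summing over $t$, a uniformly chosen $w\in\{w_0,\dots,w_{T-1}\}$ has $\E\|\nabla F_P(w)\|^2\le2/T+2\alpha^2\le4\alpha^2$. As $\|\nabla F_P\|\le1$, passing to Algorithm~\ref{alg:cert} adds at most $\delta\le\alpha^2$.
\end{proof}

\end{document}
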